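# An e-Approximation for Single-Path Robust Network Design with Tree Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust network design in undirected graphs with linear capacity costs and single-path oblivious routing, where the valid demands are the symmetric demands routable on a given capacitated tree. Olver and Shepherd [*Math. Oper. Res.* 39(2):561–572] proved that their polynomial-time hierarchical hubbing algorithm is an 8-approximation for this problem, and a 2-approximation when the tree has unit capacities. We lower these ratios to $e\approx 2.718$ and $3/2$. The new guarantees are relative to the best single-path template. They are not claimed relative to dynamic routing.

The main tool is a theorem about matchings. In a connected graph with nonnegative edge costs, every odd set $A$ of vertices can be assigned a probability measure $\mu_A$ on $A$ so that transporting $\mu_A$ to $\mu_B$ costs no more than a minimum $(A\triangle B)$-join. This extends the $T$-join inequality behind the VPN theorem of Goyal, Olver, and Shepherd.

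*Keywords:* robust network design; hierarchical hubbing; $T$-joins; approximation algorithms

## 1. Introduction

In robust network design (RND), capacity is bought on the edges of a graph $G$ before the traffic is known. The designer is given a *universe* of possible demand matrices and fixes one path for each pair of terminals. The capacity must suffice to carry any matrix in the universe along these paths, and its total cost is to be minimized. The general model is due to Ben-Ameur and Kerivin [1].

The best known special case is the virtual private network (VPN) problem of Fingerhut et al. [5] and Duffield et al. [3], in which the only restriction is a bound on the traffic at each terminal. Goyal et al. [10] proved that routing everything through one well-chosen hub is then optimal. This is the *VPN theorem*.

Olver and Shepherd [13] proved two main results on the approximability of RND. The first is polylogarithmic hardness for general universes. The second is a constant-factor approximation for *tree demands*, where the universe consists of the matrices routable on a capacitated tree $T$ whose leaves are the terminals. The VPN problem is the case in which $T$ is a star.

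Their algorithm, *hierarchical hubbing*, finds the cheapest way to draw $T$ in $G$. Writing $\mathrm{HUB}$ for its cost and $\mathrm{OPT}$ for the optimum, they showed that $\mathrm{HUB}\le 8\,\mathrm{OPT}$, and that $\mathrm{HUB}\le 2\,\mathrm{OPT}$ for unit capacities. We know of no better published ratio in either case, for any algorithm.

We improve this second result. In §3 we prove that

$$
\mathrm{HUB}\le e\cdot\mathrm{OPT}\quad\text{for arbitrary capacities},\qquad
\mathrm{HUB}\le \tfrac32\,\mathrm{OPT}\quad\text{for unit capacities}.
$$

For a star the same method gives ratio 1, and so recovers the VPN theorem. In §4 we carry the improvement over to universes that are well approximated by mixtures of trees.

The analysis in [13] bounds $\mathrm{OPT}$ from below by the cost of routing a single valid matrix. That bound also holds for dynamic routing, and, as noted there, it cannot give a ratio below 2 even for stars. We instead build hubs from the paths of an optimal solution. Adding these paths modulo 2 produces "hubs" that are odd sets of vertices, linked by joins. In §2 we show that all odd sets can be replaced by random vertices simultaneously, with no increase in the expected cost of any link.

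**Other related work.** Olver [12] showed that, for tree demands, no other hub tree gives a cheaper hierarchical hubbing than $T$ itself. Fréchette et al. [6] applied hierarchical hubbing to other universes. Goranci and Räcke [9] obtained flow sparsifiers of quality 2 for unweighted trees, by an analysis close to the unit capacity case of [13].

Several of our ingredients come from earlier work. The use of odd sets as hubs is due to Goyal et al. [10], who built on an averaging argument of Grandoni et al. [11]. Their $T$-join inequality is essentially the case of our Theorem 1 in which one set is a singleton. What is new is the comparison between two arbitrary odd sets, which lets us handle adjacent internal nodes of $T$.

The description of matching duals by level sets goes back to Sebő [16]. The form we use is close to that of Cygan et al. [2], and Petrache and Züst [14] also treat these duals as metric trees. The random descent in §3.1 and the telescoping sum in §3.4 are from [13]. The randomly shifted geometric thresholds in §3.5 are a standard device; see, for example, Goemans and Kleinberg [8].

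### 1.1. Model and definitions

Let $G=(V,E)$ be a connected undirected graph with edge costs $c\ge0$ and shortest path distance $d$. Edges of $G$ are denoted by $f$, and $e$ is always Euler's number. Let $W\subseteq V$ be the set of terminals. Demands are symmetric, so they are indexed by unordered pairs of terminals.

A *template* $\mathcal P$ specifies an $i$–$j$ path $P_{ij}=P_{ji}$ for each pair. We regard paths as edge sets and put $P_{ii}=\emptyset$. For a universe $\mathcal U$, the template needs capacity

$$
u(f)=\max_{D\in\mathcal U}\ \sum_{\{i,j\}:\,f\in P_{ij}}D_{ij} \tag{1}
$$

on edge $f$, and it costs $\sum_f c(f)u(f)$. The least cost of a template is $\mathrm{OPT}$.

Let $T$ be a tree with leaf set $W$ and edge capacities $b\ge0$. The universe $\mathcal U_T$ consists of all $D\ge0$ such that, for each edge of $T$, the total demand of the pairs it separates is at most its capacity. Define

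$$
\mathrm{HUB}=\min\Big\{\sum_{vw\in E(T)}b(vw)\,d(h(v),h(w))\ :\ h\colon V(T)\to V,\ h(i)=i\text{ for }i\in W\Big\}.
$$

For $J\subseteq E$, let $\partial J$ be the set of vertices of odd degree in $J$. We call $J$ a $(\partial J)$-*join*. Note that $\partial(J\triangle J')=\partial J\triangle\partial J'$.

For finitely supported probability measures $\mu,\nu$ on a metric space, the *transport distance* $\|\mu-\nu\|$ is the minimum of $\mathbb E\,d(X,X')$ over couplings with $X\sim\mu$ and $X'\sim\nu$. By Kantorovich–Rubinstein duality, it equals the maximum of $\int g\,d\mu-\int g\,d\nu$ over 1-Lipschitz functions $g$. In particular, it is jointly convex and satisfies the triangle inequality. The point mass at $q$ is denoted by $\delta_q$.

## 2. From odd sets to probability measures

**Theorem 1.** *Let $G$ be a connected undirected graph with nonnegative edge costs. One can assign to every odd set $A\subseteq V$ a probability measure $\mu_A$ supported on $A$ so that*

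$$
\|\mu_A-\mu_B\|\le c(J)\qquad\text{whenever }\partial J=A\triangle B .
$$

In particular, $\mu_{\{v\}}=\delta_v$. By compactness, it suffices to prove the theorem for $c>0$.

Let $\Gamma$ be the geodesic metric space obtained by replacing each edge $f$ with a segment of length $c(f)$. We define $\mu_A$ from a dual solution for matchings on $A$. We then show that when one point moves through $\Gamma$ at unit speed, the measure moves at speed at most 1.

### 2.1. Blossom trees

A *configuration* is a family $p=(p_i)_{i\in I}$ of points of $\Gamma$, where $|I|$ is odd and repetitions are allowed. Let $\operatorname{odd}(p)$ be the set of points that occur an odd number of times, and put $d_{ij}=d(p_i,p_j)$. For an even set $S\subseteq I$, let $\tau(S)$ be the minimum cost of a perfect matching on $S$.

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order.

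**Definition 1.** A *blossom tree* for $p$ is a laminar family $\mathcal L$ of nonempty subsets of $I$, containing $I$ and all singletons, together with weights $y_K\ge0$ for $K\in\mathcal L$, where $y_I=0$. It must satisfy two conditions.

* **(B1)** For all $i\ne j$, the total weight of the sets containing exactly one of $i,j$ is at most $d_{ij}$. If equality holds, the pair is *tight*.
* **(B2)** For every nonsingleton $K\in\mathcal L$, the graph $H_K$ is factor-critical. Here the vertices of $H_K$ are the children of $K$ in $\mathcal L$, and two children are adjacent if some tight pair has one index in each.

**Lemma 1.** *Every configuration has a blossom tree.*

*Proof.* Except for the sign of the singleton weights, this is the standard dual structure of a weighted factor-critical graph; see [2] and [7, §10.1]. We recall why it exists.

Edmonds' minimum cost perfect matching algorithm ([4]; see [15, §26.2]) maintains a laminar family satisfying (B1) and (B2), with nonnegative weights on nonsingletons. Run it on the complete graph on $I$. There is no perfect matching, so it stops at an unbounded dual step. At that moment every edge leaving an outer set ends in an inner set. As the graph is complete, there is just one outer set, and all other maximal sets are inner. Outer sets outnumber inner sets, so the outer set is $I$.

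Now let $\{i\}$ be a child of $K$. In a factor-critical graph with more than one vertex, every vertex has at least two neighbours. Hence there are tight pairs $ij$ and $ik$ with $j,k$ in distinct other children of $K$. By (B1), $d_{ij}+d_{ik}\le d_{jk}+2y_{\{i\}}$, and the triangle inequality gives $y_{\{i\}}\ge0$. ∎

Fix a blossom tree, and define

$$
x_K=\sum_{K'\in\mathcal L,\ K'\subsetneq K}y_{K'},\qquad \ell_K=x_K+y_K .
$$

Thus $x_K$ is the sum of $\ell_C$ over the children $C$ of $K$. By (B2) and induction, every $K\in\mathcal L$ is odd and is connected by the tight pairs inside it. Each such pair has length at most $x_K$, so

$$
d_{ij}\le |K|\,x_K\qquad(i,j\in K). \tag{2}
$$

**Lemma 2.** *Let $K\in\mathcal L$.*

*(a) For $i\in K$, we have $\tau(K-i)=\sum_{K'\in\mathcal L,\ K'\subseteq K-i}y_{K'}$.*

*(b) If $C,C'$ are distinct children of $K$ and $i\in C$, $j\in C'$ form a tight pair, then*

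$$
\ell_C+\ell_{C'}=\tau(C-i)+d_{ij}+\tau(C'-j)=\tau(C\cup C').
$$

*Proof.* A perfect matching on an even set $S$ has an edge leaving each odd subset of $S$. So (B1) gives

$$
\tau(S)\ge\sum_{K'\in\mathcal L,\ K'\subseteq S}y_{K'}. \tag{3}
$$

We use induction on $|K|$; singletons are trivial. In (b), tightness and part (a) for the children give $d_{ij}=(\ell_C-\tau(C-i))+(\ell_{C'}-\tau(C'-j))$. This is the first equality. It exhibits a perfect matching on $C\cup C'$ of cost $\ell_C+\ell_{C'}$, which is optimal by (3).

For (a), let $C$ be the child containing $i$. Applying (b) to the edges of a perfect matching of $H_K-C$ gives

$$
\tau(K-i)\le\tau(C-i)+x_K-\ell_C. \tag{4}
$$

By induction, the right side is the sum in (a). By (3), equality holds in (4). ∎

### 2.2. The measure of a configuration

Define a probability measure $\mu_K$ for each $K\in\mathcal L$, from the bottom up. If $x_K=0$, which includes the case of singletons, then all points of $K$ coincide by (2), and $\mu_K$ is the point mass there. Otherwise let

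$$
\mu_K=\sum_{C\text{ child of }K}\frac{\ell_C}{x_K}\,\mu_C . \tag{5}
$$

**Lemma 3.** *The measure $\mu_I$ depends only on the set $\operatorname{odd}(p)$.*

*Proof.* For $q\in\Gamma$, let

$$
\varphi(q)=\min_{i\in I}\big(d(q,p_i)+\tau(I-i)\big).
$$

This is the minimum cost of a perfect matching on the configuration with one extra point at $q$. By the triangle inequality, deleting two coincident points does not change such a cost. So $\varphi$ depends only on $\operatorname{odd}(p)$, and it suffices to recover $\mu_I$ from $\varphi$.

Give $K\in\mathcal L$ the height $\lambda_K=x_I-\sum_{K'\supseteq K}y_{K'}$. The parent of $K$ is higher than $K$ by $y_K$. By Lemma 2(a), $\lambda_i:=\lambda_{\{i\}}$ equals $\tau(I-i)$. If $K$ is the smallest member of $\mathcal L$ containing two distinct indices $i,j$, then (B1) reads

$$
\tfrac12(d_{ij}+\lambda_i+\lambda_j)\ge\lambda_K, \tag{6}
$$

with equality for tight pairs.

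The set $\{\varphi\le t\}$ is the union of the closed balls with centre $p_i$ and radius $t-\lambda_i$, over all $i$ with $\lambda_i\le t$. Since $\Gamma$ is geodesic, these balls are connected, and two of them meet exactly when the left side of (6) is at most $t$. Hence two balls can meet only if their indices lie in a common set $K$ with $\lambda_K\le t$. Conversely, if $\lambda_K\le t$, then the tight pairs inside $K$ link all the balls of $K$. So the components of $\{\varphi\le t\}$ correspond to the maximal sets $K$ with $\lambda_K\le t$. This correspondence respects inclusion as $t$ grows.

Consider the *merge tree* of $\varphi$. Its points are the pairs $(t,X)$ with $X$ a component of $\{\varphi\le t\}$. The point $(t,X)$ lies at distance $t'-t$ below $(t',X')$ when $t\le t'$ and $X\subseteq X'$. We have shown that the merge tree is the tree $\mathcal L$ with edge lengths $y_K$, with edges of length zero contracted and a ray attached above the root. At each of its leaves, the component $X$ is a single point of $\Gamma$.

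Walk down the merge tree from the ray. At each branching, choose a branch with probability proportional to its total length, and finally output the point at the leaf reached. The output has law $\mu_I$. Indeed, (5) describes this walk before contraction. It never enters a branch with $\ell_C=0$, and contracting an edge with $y_C=0$ changes no probability, because then $\ell_C=x_C$. ∎

**Lemma 4.** *Let $K\in\mathcal L$.*

*(a) If $C,C'$ are adjacent in $H_K$, then $\|\mu_C-\mu_{C'}\|\le\ell_C+\ell_{C'}$.*

*(b) If $C$ is a child of $K$, then $\|\mu_K-\mu_C\|\le x_K-\ell_C$.*

*(c) If $i\in K$, then $\|\mu_K-\delta_{p_i}\|\le\tau(K-i)$.*

*Proof.* All three statements are trivial if $x_K=0$. Otherwise we use induction. Part (a) follows from Lemma 2(b) and part (c) for $C$ and $C'$.

For (b), take a spanning tree of $H_K$ rooted at $C$. Let $Q(C')$ be the set of interior vertices of its path from $C$ to $C'$. By (5) and (a),

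$$
x_K\|\mu_K-\mu_C\|\le\sum_{C'\ne C}\ell_{C'}\Big(\ell_C+\ell_{C'}+2\sum_{C''\in Q(C')}\ell_{C''}\Big)\le\ell_C(x_K-\ell_C)+(x_K-\ell_C)^2 .
$$

The last step holds because each unordered pair $\{C',C''\}$ occurs at most once. The right side equals $x_K(x_K-\ell_C)$.

Part (c) follows from (b), part (c) for the child containing $i$, and equality in (4). ∎

### 2.3. Moving one point

**Lemma 5.** *Suppose that one point $p_o$ of a configuration moves from one end of an edge $f$ to the other, while the other points stay fixed at vertices of $G$. Then the initial and final measures $\mu_I$ are at transport distance at most $c(f)$.*

*Proof.* Let $s\in[0,c(f)]$ be the distance travelled, and fix a 1-Lipschitz function $g\colon\Gamma\to\mathbb R$. By Lemma 3, $\int g\,d\mu_I$ is a well-defined function of $s$. It suffices to show that this function is 1-Lipschitz.

We first reduce to a fixed combinatorial structure. The distances $d_{ij}(s)$ are piecewise affine. Fix a closed interval on which they are all affine, a laminar family $\mathcal L$, and a set of pairs whose tightness would imply (B2). The vectors $(s,y)$ that give a blossom tree in which these pairs are tight form a polyhedron. Its projection to the $s$-axis is a closed interval, possibly empty. Interpolating between solutions at the two ends gives an affine choice of $y(s)$ on that interval.

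By Lemma 1, finitely many such intervals cover $[0,c(f)]$. So we may work on one of them, of positive length. We let $H_K$ refer to the factor-critical graph defined by the chosen pairs.

Put $g_K(s)=\int g\,d\mu_K$. This function is continuous, by (5) and induction where $x_K>0$, and by (2) where $x_K=0$. If $o\notin K$, then $g_K$ is constant, by Lemma 3 applied to the configuration $(p_i)_{i\in K}$. We prove by induction that $g_K$ is 1-Lipschitz when $o\in K$.

If $x_K$ vanishes identically, then $g_K(s)=g(p_o(s))$ and the claim holds. Otherwise $x_K>0$ in the interior of the interval, since $x_K$ is affine and nonnegative. Let $O$ be the child of $K$ containing $o$. For each child $C$, fix a perfect matching $N_C$ of $H_K-C$. By Lemma 2(b),

$$
x_K-\ell_C=\sum_{C'C''\in N_C}\tau(C'\cup C'').
$$

A term on the right is constant in $s$ unless it involves $O$, in which case it is 1-Lipschitz. At most one term involves $O$, and none does if $C=O$. Writing dots for derivatives and $\alpha=\dot x_K$, we obtain

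$$
\dot\ell_O=\alpha,\qquad |\alpha-\dot\ell_C|\le1\quad\text{for every child }C .
$$

For $CC'\in N_O$, the sum $\ell_C+\ell_{C'}=\tau(C\cup C')$ is constant, so $\dot\ell_{C'}=-\dot\ell_C$. Applying the last inequality to both $C$ and $C'$ gives

$$
|\dot\ell_C|\le1-|\alpha|\qquad(C\ne O). \tag{7}
$$

In the interior of the interval we have $x_Kg_K=\sum_C\ell_Cg_C$, so $g_K$ is locally Lipschitz there. Almost everywhere,

$$
x_K\,\dot g_K=\ell_O\,\dot g_O+\alpha\,(g_O-g_K)+\sum_{CC'\in N_O}\dot\ell_C\,(g_C-g_{C'}).
$$

We bound the first term by induction, the second by Lemma 4(b), and the sum by (7) and Lemma 4(a). This gives

$$
x_K|\dot g_K|\le\ell_O+|\alpha|(x_K-\ell_O)+(1-|\alpha|)(x_K-\ell_O)=x_K .
$$

So $g_K$ is 1-Lipschitz in the interior, and by continuity on the whole interval. ∎

*Proof of Theorem 1.* Let $\mu_A$ be the measure $\mu_I$ of any configuration with $\operatorname{odd}(p)=A$. It is supported on $A$, because the configuration may be taken to list $A$.

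Given an edge $f=vw$, list $A$ together with two extra points at $v$, and move one of these to $w$. Lemma 5 gives $\|\mu_A-\mu_{A\triangle\{v,w\}}\|\le c(f)$. Apply this to the edges of $J$ one at a time. ∎

## 3. Tree demands

### 3.1. The algorithm and its guarantee

A map $h$ attaining $\mathrm{HUB}$ can be found in polynomial time by dynamic programming [13, Lemma 1]. For each edge $vw$ of $T$, reserve $b(vw)$ units along a shortest path from $h(v)$ to $h(w)$. Route each terminal pair within the image of its path in $T$. This template supports $\mathcal U_T$ at cost at most $\mathrm{HUB}$.

**Theorem 2.** *For single-path oblivious RND in an undirected graph with universe $\mathcal U_T$, we have $\mathrm{HUB}\le e\cdot\mathrm{OPT}$. If every edge of $T$ has capacity 1, then $\mathrm{HUB}\le\frac32\,\mathrm{OPT}$.*

We begin with some normalizations. Both $\mathrm{HUB}$ and $\mathrm{OPT}$ are continuous in $b$ and $c$, so assume $b,c>0$. If $T$ is a single edge, then $\mathrm{HUB}=\mathrm{OPT}$. Otherwise root $T$ at an internal node $r$.

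For $v\ne r$, let $v^+$ be the parent of $v$, and write $b(v)=b(vv^+)$. Let $W_v$ be the set of leaves at or below $v$. For an internal node $v$, let $B(v)$ be the sum of $b(w)$ over its children $w$. We may assume that

$$
b(v)\le B(v)\qquad\text{for every internal }v\ne r. \tag{8}
$$

To see this, work from the bottom up, and lower $b(v)$ to $B(v)$ whenever (8) fails. This does not change $\mathcal U_T$. After the change, resetting $h(v)$ to $h(v^+)$ never increases the cost of $h$, by the triangle inequality. So some optimal $h$ gives the edge $vv^+$ length zero, and $\mathrm{HUB}$ is also unchanged. Unit capacities already satisfy (8).

Define $m(r)=1$ and $m(v)=m(v^+)\,b(v)/B(v^+)$. Thus $m(v)$ is the probability of visiting $v$ in a descent from $r$ that chooses edges in proportion to their capacities. In particular, $\sum_{i\in W_v}m(i)=m(v)$.

### 3.2. Outline of the analysis

It is enough to choose a distribution for each hub separately.

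**Lemma 6.** *Let $\nu_v$, $v\in V(T)$, be probability measures on $V$, with $\nu_i=\delta_i$ for $i\in W$. Then*

$$
\mathrm{HUB}\le\sum_{v\ne r}b(v)\,\|\nu_v-\nu_{v^+}\| .
$$

*Proof.* Sample $h(r)$ from $\nu_r$. Going down the tree, sample $h(v)$ given $h(v^+)$ according to an optimal coupling of $\nu_v$ and $\nu_{v^+}$. The expected cost of $h$ is the stated sum. ∎

In [13], each hub is placed at a random terminal. We also start from a random terminal, but then shift it by a random set of edges and apply Theorem 1. The probabilities of these edges come from the duals of the linear programs (1). In §3.3 we prove one inequality for pairs of shifted terminals. Two ways of choosing the shifts then give the two parts of Theorem 2.

### 3.3. Shifted terminals

Fix an optimal template $\mathcal P$. For each $f\in E$, linear programming duality applied to (1) gives lengths $\eta_f(v)\ge0$ on the tree edges $vv^+$ such that

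$$
\sum_{v\ne r}b(v)\,\eta_f(v)=u(f),\qquad \eta_f[i,j]\ge1\ \text{ whenever }f\in P_{ij}.
$$

Square brackets denote the length of the path in $T$ between two nodes. Put $Y(v)=\sum_fc(f)\,\eta_f(v)$, so that

$$
\sum_{v\ne r}b(v)\,Y(v)=\mathrm{OPT}. \tag{9}
$$

For $i\in W_v$, define $a^{i,v}\in[0,1]^E$ by

$$
a^{i,v}_f=\min\{1,\eta_f[i,v]\}.
$$

This vector is zero for $v=i$, and it is nondecreasing as $v$ moves toward the root.

**Definition 2.** For $i\in W$ and $z\in[0,1]^E$, let $Z\subseteq E$ contain each edge $f$ independently with probability $z_f$. The *shifted terminal* $\Phi(i,z)$ is the probability measure $\mathbb E\,\mu_{\{i\}\triangle\partial Z}$.

The set $\{i\}\triangle\partial Z$ is odd, so the definition makes sense. Also $\Phi(i,0)=\delta_i$.

**Lemma 7.** *For all $i,j\in W$, possibly equal, and all $z,z'\in[0,1]^E$,*

$$
\|\Phi(i,z)-\Phi(j,z')\|\le\sum_{f\notin P_{ij}}c(f)\,|z_f-z'_f|+\sum_{f\in P_{ij}}c(f)\,|z_f+z'_f-1| .
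$$

*Proof.* Take independent uniform variables $\xi_f\in[0,1]$. Put $f$ in $Z$ if $\xi_f<z_f$. Put $f$ in $Z'$ if $f\notin P_{ij}$ and $\xi_f<z'_f$, or if $f\in P_{ij}$ and $\xi_f>1-z'_f$. Both sets have the distributions required by Definition 2.

The set $J=P_{ij}\triangle Z\triangle Z'$ satisfies

$$
\partial J=(\{i\}\triangle\partial Z)\triangle(\{j\}\triangle\partial Z').
$$

By Theorem 1 and convexity, the distance in question is at most $\mathbb E\,c(J)$. An edge $f\notin P_{ij}$ lies in $J$ with probability $|z_f-z'_f|$. An edge $f\in P_{ij}$ lies in $J$ when it is in both or neither of $Z,Z'$, which has probability $|z_f+z'_f-1|$. ∎

The next lemma is the source of the improvement. It pays for two links with the length of a single walk from $i$ through $v$ to $j$.

**Lemma 8.** *Let $i,j\in W_v$, possibly equal, and let $0\le z\le a^{i,v}$ and $0\le z'\le a^{j,v}$. Then*

$$
\|\Phi(i,z)-\Phi(j,a^{j,v}-z')\|+\|\Phi(j,z')-\Phi(i,a^{i,v}-z)\|\le Y[i,v]+Y[j,v].
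$$

*Proof.* Apply Lemma 7 to both terms. Fix $f$, and write $a=a^{i,v}_f$ and $a'=a^{j,v}_f$. It suffices to show that the coefficient of $c(f)$ is at most $a+a'$.

If $f\notin P_{ij}$, the coefficient is $|s-a'|+|s-a|$, where $s=z_f+z'_f\in[0,a+a']$. This function of $s$ is convex, and it equals $a+a'$ at both ends of the interval.

If $f\in P_{ij}$, then $\eta_f[i,v]+\eta_f[j,v]\ge1$, and so $a+a'\ge1$. The coefficient is $|s+a'-1|+|a-s-1|$, where now $s=z_f-z'_f\in[-a',a]$. This function is also convex, and it equals $(a+a'-1)+1$ at both ends. ∎

Let $\pi$ be a probability distribution on $W_v$, and let $0\le z^i\le a^{i,v}$ for each $i\in W_v$. Multiplying Lemma 8 by $\pi_i\pi_j/2$ and summing over ordered pairs gives

$$
\sum_{i,j\in W_v}\pi_i\pi_j\,\|\Phi(i,z^i)-\Phi(j,a^{j,v}-z^j)\|\le\sum_{i\in W_v}\pi_i\,Y[i,v]. \tag{10}
$$

**Remark 1.** Suppose that $T$ is a star. Take $\pi_i=b(i)/B(r)$, $z^i=0$, and $\nu_r=\sum_j\pi_j\Phi(j,a^{j,r})$. Then Lemma 6, (10), and (9) give $\mathrm{HUB}\le\mathrm{OPT}$. This is the VPN theorem [10].

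### 3.4. Unit capacities

Suppose that $b\equiv1$. We use the shifts $a^{i,v}/2$, which are fixed by the reflection $z\mapsto a^{i,v}-z$. For these, Lemma 8 says that

$$
\|\Phi(i,\tfrac12a^{i,v})-\Phi(j,\tfrac12a^{j,v})\|\le\tfrac12\big(Y[i,v]+Y[j,v]\big)\qquad(i,j\in W_v). \tag{11}
$$

For every node $v$ and every node $w\neq r$, define

$$
\nu_v=\sum_{i\in W_v}\frac{m(i)}{m(v)}\,\Phi(i,\tfrac12a^{i,v}),\qquad
\nu'_w=\sum_{i\in W_w}\frac{m(i)}{m(w)}\,\Phi(i,\tfrac12a^{i,w^+}).
$$

Then $\nu_i=\delta_i$ for every leaf $i$. Since $0\le a_f^{i,w^+}-a_f^{i,w}\le\eta_f(w)$, Lemma 7 with $i=j$ gives

$$
\|\nu_w-\nu'_w\|\le\tfrac12Y(w). \tag{12}
$$

Let $v$ be an internal node with $\Delta_v$ children. Each child $w$ has $m(w)=m(v)/\Delta_v$, so $\nu_v$ is the average of the measures $\nu'_w$. Put $L_w=\sum_{i\in W_w}\frac{m(i)}{m(w)}Y[i,v]$. By (11) and convexity, distinct children $w,w'$ satisfy $\|\nu'_w-\nu'_{w'}\|\le\frac12(L_w+L_{w'})$. Summing over the children of $v$,

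$$
\sum_w\|\nu'_w-\nu_v\|\le\frac{\Delta_v-1}{\Delta_v}\sum_wL_w=\frac{\Delta_v-1}{m(v)}\sum_{x\text{ strictly below }v}m(x)\,Y(x). \tag{13}
$$

For any child $w$ of $v$, we have $(\Delta_v-1)/m(v)=1/m(w)-1/m(v)$. So when (13) is summed over all internal $v$, the coefficient of $Y(x)$ telescopes to $m(x)\,(1/m(x)-1)\le1$. Together with (12), Lemma 6, and (9), this gives

$$
\mathrm{HUB}\le\Big(\frac12+1\Big)\sum_{x\ne r}Y(x)=\frac32\,\mathrm{OPT}.
$$

This proves the second part of Theorem 2.

### 3.5. Arbitrary capacities

We now divide $T$ into layers, and reflect the shifts between consecutive layers.

**The layers.** Define $\sigma(v)=B(v)/m(v)$ for internal nodes, and $\sigma(i)=\infty$ for leaves. By the definition of $m$ and by (8),

$$
b(v)=m(v)\,\sigma(v^+),\qquad\sigma(v^+)\le\sigma(v)\qquad(v\ne r). \tag{14}
$$

Fix $\theta\in[0,1)$, and put $t_k=\sigma(r)\,e^{k-1+\theta}$ for $k\ge0$. Choose $N$ so that $t_N$ is at least every finite value of $\sigma$.

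If $\sigma(v)>t_k$, let $v(k)$ be the first node on the path from $r$ to $v$ at which $\sigma$ exceeds $t_k$. Let $S_k$ be the set of all nodes $v(k)$. The sets $W_v$ with $v\in S_k$ partition $W$, and these partitions become finer as $k$ grows. We have $S_0=\{r\}$ and $S_N=W$. For $v\ne r$,

$$
v\in S_k\iff\sigma(v^+)\le t_k<\sigma(v). \tag{15}
$$

**The shifts.** For each terminal $i$, define

$$
z^i_N=0,\qquad z^i_{k-1}=a^{i,\,i(k-1)}-z^i_k\qquad(k=N,\dots,1).
$$

Since $a^{i,i(k)}\le a^{i,i(k-1)}$, downward induction shows that $0\le z^i_k\le a^{i,i(k)}$ for all $k$. For $v\in S_k$, let

$$
\nu_{k,v}=\sum_{i\in W_v}\frac{m(i)}{m(v)}\,\Phi(i,z^i_k).
$$

For $1\le k\le N$, the weighted distance between layers $k$ and $k-1$ is

$$
R_k=\sum_{w\in S_k}m(w)\,\|\nu_{k,w}-\nu_{k-1,\,w(k-1)}\| .
$$

We use convexity, and then apply (10) at each $v\in S_{k-1}$ with $\pi_i=m(i)/m(v)$ and $z^i=z^i_k$:

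$$
\begin{aligned}
R_k&\le\sum_{v\in S_{k-1}}\ \sum_{i,j\in W_v}\frac{m(i)\,m(j)}{m(v)}\,\|\Phi(i,z^i_k)-\Phi(j,z^j_{k-1})\|\\
&\le\sum_{v\in S_{k-1}}\ \sum_{i\in W_v}m(i)\,Y[i,v]
\;=\sum_{x\ne r:\ \sigma(x^+)>t_{k-1}}m(x)\,Y(x).
\end{aligned} \tag{16}
$$

The equality holds because $x$ lies strictly below a node of $S_{k-1}$ exactly when $\sigma(x^+)>t_{k-1}$.

**The hubs.** For each node $v$, let $k_v$ be the largest $k\le N$ with $t_k<\sigma(v)$, and put $\nu_v=\nu_{k_v,\,v(k_v)}$. A leaf $i$ receives $\nu_{N,i}=\delta_i$.

Let $v\ne r$. The sequence of measures $\nu_{k,v(k)}$, for $k=k_{v^+},\dots,k_v$, starts at $\nu_{v^+}$ and ends at $\nu_v$. By (15), the indices with $k_{v^+}<k\le k_v$ are exactly those $k\le N$ with $v\in S_k$. For each of them, (14) gives $b(v)\le t_k\,m(v)$. By the triangle inequality,

$$
b(v)\,\|\nu_v-\nu_{v^+}\|\le\sum_{1\le k\le N:\ v\in S_k}t_k\,m(v)\,\|\nu_{k,v}-\nu_{k-1,\,v(k-1)}\| .
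$$

Summing over $v$, and using Lemma 6 and (16), we find that

$$
\mathrm{HUB}\le\sum_{k=1}^Nt_kR_k\le\sum_{x\ne r}m(x)\,Y(x)\sum_{k\ge1:\ t_k<e\,\sigma(x^+)}t_k . \tag{17}
$$

**Averaging.** Inequality (17) holds for every $\theta$, so we may average it over a uniform $\theta\in[0,1)$. Fix $x$. Since $t_0<\sigma(r)\le\sigma(x^+)$, the largest term of the inner sum lies in $[\sigma(x^+),\,e\,\sigma(x^+))$. It equals $\sigma(x^+)\,e^{\theta'}$, where $\theta'$ is the fractional part of $\theta+\ln(\sigma(r)/\sigma(x^+))$. This $\theta'$ is again uniform on $[0,1)$.

The terms form a geometric progression with ratio $e$. Hence the expectation of the inner sum is at most

$$
\frac{e}{e-1}\,\sigma(x^+)\int_0^1e^{\theta'}\,d\theta'=e\,\sigma(x^+).
$$

By (14) and (9),

$$
\mathrm{HUB}\le e\sum_{x\ne r}m(x)\,\sigma(x^+)\,Y(x)=e\sum_{x\ne r}b(x)\,Y(x)=e\cdot\mathrm{OPT}.
$$

This completes the proof of Theorem 2. ∎

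## 4. H-topes and mixtures of trees

The $H$-*tope* $\mathcal U_H$ is the set of demands that are fractionally routable in a capacitated undirected graph $H$. Olver and Shepherd [13, §4.2] show that a stochastic embedding of $H$ into trees with congestion $\kappa$ yields trees satisfying the hypothesis below for $\mathcal U=\mathcal U_H$. Their analysis then gives ratio $8\kappa$.

**Corollary 1.** *Let $\mathcal U$ be a compact convex universe of symmetric demands. Suppose we are given capacitated trees $T_1,\dots,T_n$ with leaf set $W$ such that $\mathcal U\subseteq\mathcal U_{T_k}$ for every $k$, and $\sum_k\lambda_k\,\mathcal U_{T_k}\subseteq\kappa\,\mathcal U$ for some probability vector $\lambda$. Then the cheapest of the $n$ optimal hierarchical hubbings is an $e\kappa$-approximation for single-path oblivious RND with universe $\mathcal U$.*

*Proof.* Each hubbing supports $\mathcal U$, because $\mathcal U\subseteq\mathcal U_{T_k}$. Take an optimal template for $\mathcal U$. Let $u(f)$ and $u_k(f)$ be the capacities it needs for $\mathcal U$ and for $\mathcal U_{T_k}$, respectively.

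The maximum of a linear function is additive over Minkowski sums, so $\sum_k\lambda_ku_k(f)\le\kappa\,u(f)$ for every $f$. Hence, for some $k$, the optimum for $\mathcal U_{T_k}$ is at most $\kappa$ times the optimum for $\mathcal U$. Apply Theorem 2 to this tree. ∎

## 5. Conclusion

For tree demands, hierarchical hubbing is within a factor $e$ of the best single-path template, and within $3/2$ when the tree has unit capacities. We have not shown that either constant is tight. Theorem 1 loses nothing, so any slack lies in the construction of odd sets from a template. Our shifts use only the dual lengths $\eta_f$, and shifts that also depend on which pairs use each edge might do better.

The argument needs single paths, since Lemma 7 adds them modulo 2. It would be interesting to know whether the ratio $e$ also holds against multipath templates.

## References

[1] Ben-Ameur W, Kerivin H (2003) New economical virtual private networks. *Comm. ACM* 46(6):69–73.

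[2] Cygan M, Gabow HN, Sankowski P (2012) Algorithmic applications of Baur–Strassen's theorem: Shortest cycles, diameter and matchings. arXiv:1204.1616.

[3] Duffield NG, Goyal P, Greenberg A, Mishra P, Ramakrishnan KK, van der Merwe JE (1999) A flexible model for resource management in virtual private networks. *Proc. ACM SIGCOMM*, 95–108.

[4] Edmonds J (1965) Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B:125–130.

[5] Fingerhut JA, Suri S, Turner JS (1997) Designing least-cost nonblocking broadband networks. *J. Algorithms* 24(2):287–309.

[6] Fréchette A, Shepherd FB, Thottan MK, Winzer PJ (2013) Shortest path versus multi-hub routing in networks with uncertain demand. *Proc. IEEE INFOCOM*, 710–718.

[7] Gabow HN, Sankowski P (2013) Algebraic algorithms for b-matching, shortest undirected paths, and f-factors. arXiv:1304.6740.

[8] Goemans M, Kleinberg J (1998) An improved approximation ratio for the minimum latency problem. *Math. Programming* 82:111–124.

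[9] Goranci G, Räcke H (2016) Vertex sparsification in trees. *Proc. 14th Workshop on Approximation and Online Algorithms*. arXiv:1612.03017.

[10] Goyal N, Olver N, Shepherd FB (2013) The VPN conjecture is true. *J. ACM* 60(3):Article 17.

[11] Grandoni F, Kaibel V, Oriolo G, Skutella M (2008) A short proof of the VPN tree routing conjecture on ring networks. *Oper. Res. Lett.* 36:361–365.

[12] Olver N (2016) A note on hierarchical hubbing for a generalization of the VPN problem. *Oper. Res. Lett.* 44(2):191–195.

[13] Olver N, Shepherd FB (2014) Approximability of robust network design. *Math. Oper. Res.* 39(2):561–572.

[14] Petrache M, Züst R (2014) Matchings in metric spaces, the dual problem and calibrations modulo 2. arXiv:1410.0062.

[15] Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin).

[16] Sebő A (1990) Undirected distances and the postman-structure of graphs. *J. Combin. Theory Ser. B* 49(1):10–39.
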